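\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{thm}{Theorem}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
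\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}

\begin{document}

\title{Computing quantum channel fidelity exactly in polynomial time\\ for fixed output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The channel fidelity measures how well an $M$-dimensional quantum message can be sent through a noisy channel with the best encoder and decoder. Chee, Ta and Vu showed that, for fixed $M$ and fixed output dimension $d_B$, it can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$ and the input dimension, with an exponent of order $M^2d_B^2$. We show that, for channels with rational Choi matrix and fixed $d_B$, it can be computed \emph{exactly} in polynomial time, and that an $\epsilon$-optimal code can be found in time polynomial in the input length and $\log(1/\epsilon)$. The exponent is $\bigO(Md_B^2)$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor when $2\le M\le d_B/2$, even among algorithms polynomial in $1/\epsilon$. We also show that the output dimension cannot be exchanged for the input dimension: computing the channel fidelity to exponential precision is NP-hard already for $M=2$ and input dimension four.
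\end{abstract}

\section{Introduction}

A basic task in information theory is to find the most reliable code for a given noisy channel. For a single use of an explicitly described channel, this is a finite optimization problem, and one can ask for its complexity. Barman and Fawzi~\cite{BF} settled the classical case: the optimal success probability can be efficiently approximated within a factor $1-e^{-1}$, and any better constant factor is NP-hard.

For a quantum channel $\cN_{\bar A\to B}$ and a message of dimension $M$, the corresponding quantity is the channel fidelity $\F(\cN,M)$. It is the maximum of a bilinear function of an encoder and a decoder. Alternating between the two gives lower bounds with no guarantee of optimality~\cite{RW}. Berta, Borderi, Fawzi and Scholz~\cite{BBFS} gave a converging hierarchy of semidefinite programs (SDPs) that bound it from above.

Chee, Ta and Vu~\cite{CTV} used permutation symmetry to reduce level $n$ of this hierarchy to a program with $\bigO(M^2d_{\bar A}^2(n+1)^{M^2d_B^2})$ variables. Level $n=\poly(d_{\bar A})/\epsilon^2$ suffices for additive error $\epsilon$. This gives their main theorem: for fixed $M$ and $d_B$, the channel fidelity can be approximated in $\poly(d_{\bar A},1/\epsilon)$ time, with an exponent of order $M^2d_B^2$. They also observe that the same method takes $\poly(d_B,1/\epsilon)$ time when $M$ and $d_{\bar A}$ are fixed. Later work, discussed below, added rounding schemes and faster hierarchies. To our knowledge, the dependence on $1/\epsilon$ has remained polynomial whenever one of the two dimensions grows.

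\paragraph*{Main result and techniques}
We remove the polynomial dependence on $1/\epsilon$, lower the exponent, and prove lower bounds that limit further improvement. A channel is given by its Choi matrix, with entries in $\QQ(\mathrm i)$ and total bit length $L\ge d_{\bar A}$. All algorithms are deterministic, and the constants in $\bigO(\cdot)$ and $\poly(\cdot)$ in the running-time upper bounds below are absolute.

\begin{thm}
Let $\cN_{\bar A\to B}$ be a quantum channel given as above, let $M\ge1$, and put $M_0=\min\{M,d_B\}$.
\begin{enumerate}
\item[(a)] $\F(\cN,M)$ can be computed exactly, as a real algebraic number, in time
\[(2d_{\bar A}d_B)^{\bigO(M_0d_B^2)}\,\poly(L,M).\]
\item[(b)] A code of fidelity at least $\F(\cN,M)-\epsilon$ can be computed in time
\[\bigl(2d_B\min\{d_{\bar A},1/\epsilon\}\bigr)^{\bigO(M_0d_B^2)}\,\poly(L,M,\log(1/\epsilon)).\]
\item[(c)] Under the Exponential Time Hypothesis (ETH), there is an absolute constant $c>0$ with the following property. For any fixed $M\ge2$ and $d_B\ge M+3$ with $cM(d_B-M)^2\ge1$, no algorithm approximates $\F(\cN,M)$ within $\epsilon$ in time $\bigO\bigl((L/\epsilon)^{cM(d_B-M)^2}\bigr)$.
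\item[(d)] For each fixed $M\ge2$, approximating $\F(\cN,M)$ within $\epsilon$, with $1/\epsilon$ written in binary, is NP-hard for channels with $d_{\bar A}=2M$ and unrestricted $d_B$.
\end{enumerate}
\end{thm}

For fixed output dimension, part (a) decides in polynomial time whether $\F(\cN,M)=1$, that is, whether a perfect code exists. Part (c) shows that the exponent $Md_B^2$ has the right order for $2\le M\le d_B/2$. We do not determine the right order when $d_B-M=o(d_B)$. Table~\ref{tab} compares the results with those of~\cite{CTV}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Setting & Chee, Ta and Vu & This paper\\ \hline
$M,d_B$ fixed, error $\epsilon$ & $(d_{\bar A}/\epsilon)^{\bigO(M^2d_B^2)}$ & $\min\{d_{\bar A},1/\epsilon\}^{\bigO(Md_B^2)}$\\ \hline
$M,d_B$ fixed, exact value & -- & $d_{\bar A}^{\,\bigO(Md_B^2)}$\\ \hline
$M\ge2$ fixed, $d_{\bar A}=2M$ & $\poly(d_B,1/\epsilon)$ & NP-hard for $1/\epsilon$ in binary\\ \hline
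\end{tabular}
\caption{\label{tab}Running times, omitting factors $\poly(L,\log(1/\epsilon))$.}
\end{table}

The algorithm uses no hierarchy. Some optimal decoder is described by $2Md_B^2$ real numbers. Given the decoder, the best encoder solves a large SDP with only $M^2$ equality constraints. On the central path of this SDP, the encoder is a rational function of the decoder, the $M^2$ dual variables and the barrier parameter. Hence the statement $\F(\cN,M)>t$ can be written with a single block of $\bigO(Md_B^2)$ existential quantifiers (Proposition~\ref{pro:system}). The input dimension affects only the number and the degrees of the polynomials, so quantifier elimination takes polynomial time.

For the lower bounds, we show that a slightly perturbed noiseless channel can simulate any bilinear problem over a state and a decoder (Lemma~\ref{lem:simulate}). For (c), we store a truth assignment in $\Omega(M(d_B-M)^2)$ entries of the Choi matrix of the decoder, and count the satisfied clauses with the top eigenvalue of a matrix that is affine in these entries. For (d), we show that decoders with a qubit output can simulate an arbitrary polytope (Lemma~\ref{lem:polytope}).

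\paragraph*{Related work}
Ko\ss mann, Zeiss, Fawzi and Berta~\cite{KZFB} round solutions of the hierarchy of~\cite{BBFS} to codes. Ko\ss mann and Zeiss~\cite{KZ} implement such rounding in $\poly(1/\epsilon)$ time for fixed local dimensions, and obtain the rate $\bigO(\sqrt{\log n}/n)$ for two-sided extensions. Zeiss and Berta~\cite{ZB} find sharp rates, up to $n^{-4}$, for extension hierarchies with partial transpose constraints, and apply these constraints to error correction. For classical messages, Ta and Tran~\cite{TT} obtain the rate $\bigO(n^{-2})$. They remove the decoder by SDP duality, whereas we remove the encoder. Symmetries between several uses of a channel are exploited in~\cite{KZFB,BP}. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} prove that optimally sending one classical bit is NP-hard when both dimensions grow.

Quantifier elimination is a known tool in quantum information~\cite{WCP}. Applied directly to our problem, it takes time exponential in $d_{\bar A}$. Porkolab and Khachiyan~\cite{PK} used real algebraic methods to solve SDPs with few constraints exactly, and the central path is studied as a semialgebraic set in~\cite{BM}. Our algorithm carries these ideas over to a bilinear problem. The algorithms for few quadratic forms~\cite{Bar,GP} suggest another route, through the Choi matrix of the encoded channel, but that route involves about $M^2d_B^2$ forms. The $1/\epsilon$ alternative in part (b) is a routine net argument in the style of Shi and Wu~\cite{SW}. Lower bounds in terms of the dimension are known for norm maximization over polytopes~\cite{KKW}. The polytope used for part (d) adapts the proofs of Pardalos and Vavasis~\cite{PV} and Matsui~\cite{Mat} that quadratic programs with one nonconvex direction are NP-hard.

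\paragraph*{Organization}
Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:exact} proves (a) and (b), with one rounding argument deferred to Appendix~\ref{app}. Section~\ref{sec:lower} proves (c) and (d).

\section{Preliminaries}\label{sec:prelim}

\subsection*{Basic notation}
Hilbert spaces are finite dimensional and come with standard bases. We write $d_X$ for the dimension of $X$, and match tensor factors by their labels. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For vectors, $\|\cdot\|$ is the Euclidean norm. A complex matrix is \emph{rational} if its entries lie in $\QQ(\mathrm i)$. Accuracy parameters are reciprocals of positive integers. A real algebraic number is represented by a squarefree integer polynomial and a rational interval isolating one root.

For a linear map $\cM$ from operators on $X$ to operators on $Y$, we use the \emph{unnormalized} Choi matrix
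\[J(\cM)=\sum_{i,j}\ketbra ij_X\otimes\cM(\ketbra ij)_Y.\]
The map is a channel if and only if $J(\cM)\succeq0$ and $\tr_YJ(\cM)=I_X$. We write composition as juxtaposition and the identity map as $\cI$. If $X=Y$, the trace of $\cM$ as a linear map is $\Tr\cM=\sum_{i,j}\bra i\cM(\ketbra ij)\ket j$. For maps $\cM_{X\to Y}$ and $\cM'_{Y\to X}$, expanding in the standard bases gives
\begin{equation}\label{eq:trace}
\Tr(\cM'\cM)=\Tr(\cM\cM')=\tr\bigl[J(\cM)^TJ(\cM')\bigr],
\end{equation}
where both Choi matrices are read on $X\otimes Y$.

If a channel $\cD$ has a Stinespring isometry $V:X\to Y\otimes E$, and $V_\alpha=(\bra\alpha\otimes I_E)V$ for $\alpha\in Y$, then
\begin{equation}\label{eq:gram}
\langle V_{\alpha'}w',V_\alpha w\rangle=\bra\alpha\cD(\ketbra w{w'})\ket{\alpha'}.
\end{equation}
In particular, these inner products are linear functions of $J(\cD)$.

\subsection{Approximate quantum error correction}
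Fix a channel $\cN_{\bar A\to B}$ and abbreviate $a=d_{\bar A}$ and $b=d_B$. Let $A=\bar B=\CC^M$, with basis $\ket0,\dots,\ket{M-1}$, and let $\Phi=J(\cI_{\CC^M})/M$ be the maximally entangled state. A \emph{code} is a pair of channels $\cE_{A\to\bar A}$ and $\cD_{B\to\bar B}$. Its fidelity and the channel fidelity are
\begin{equation}\label{eq:fid}
f_\cN(\cE,\cD)=\tr\bigl[\Phi\,(\cI\otimes\cD\cN\cE)(\Phi)\bigr]=\frac{\Tr(\cD\cN\cE)}{M^2},
\qquad
\F(\cN,M)=\max_{\cE,\cD}f_\cN(\cE,\cD).
\end{equation}

\begin{lemma}\label{lem:lip}
If the encoder or the decoder is replaced by a channel whose Choi matrix differs from the original one by $\Delta$, then $f_\cN$ changes by at most $\|\Delta\|_1/M$.
\end{lemma}
\begin{proof}
For the encoder, use $f_\cN=\tr[\Phi\,(\cI\otimes\cD\cN)(J(\cE))]/M$ and the contractivity of the trace norm under channels. For the decoder, use $f_\cN=\tr[J(\cN\cE)^TJ(\cD)]/M^2$ and $\|J(\cN\cE)\|\le\tr J(\cN\cE)=M$.
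\end{proof}

We will also use the gentle measurement lemma~\cite[Section~9.4]{Wil}. If $\rho$ is a state, $\Pi$ is a projector and $\tr(\Pi\rho)\ge1-\theta>0$, then $\|\rho-\Pi\rho\Pi/\tr(\Pi\rho)\|_1\le2\sqrt\theta$.

\subsection{Tools from real algebraic geometry and complexity theory}

\begin{proposition}[{\cite[Theorem 14.16]{BPR}}]\label{pro:qe}
Let $\Sigma(x,t)$ be a system of $s$ polynomial equations and strict or weak inequalities in $(x,t)\in\RR^k\times\RR$. Suppose that the degrees are at most $d$, where $d\ge2$, and that the coefficients are integers of bit length at most $\tau$. Then a quantifier-free formula in $t$ equivalent to $\exists x\,\Sigma(x,t)$ can be computed in $(sd)^{\bigO(k)}\poly(\tau)$ time. In particular, solvability of a system without $t$ can be decided in this time.
\end{proposition}

A 3-CNF formula is a conjunction of distinct clauses, each with three literals, possibly repeated. ETH~\cite{IP} states that, for some $c_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $\bigO(2^{c_0N})$.

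\section{Exact computation of channel fidelity}\label{sec:exact}

We first bound the size of the message and of the decoder.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(i)] If $M\ge b$, then $M^2\F(\cN,M)=b^2\F(\cN,b)$. Moreover, a rational code of message dimension $b$ and fidelity $f$ gives, in polynomial time, a rational code of message dimension $M$ and fidelity $b^2f/M^2$.
\item[(ii)] Some optimal code has a decoder with at most $b$ Kraus operators.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $(\cE,\cD)$ has message dimension $M$, then $(\cE\cD,\cI_B)$ has message dimension $b$, and $\Tr(\cN\cE\cD)=\Tr(\cD\cN\cE)$. Conversely, let $\iota$ be the channel that embeds $\CC^b$ in $\CC^M$. Let $\cR$ be the channel that tests whether its input lies in $\CC^b$, keeps it if so, and outputs $\ket0$ otherwise. Then $\cR\iota=\cI$. A code $(\cE,\cD)$ of dimension $b$ therefore gives the code $(\cE\cR,\iota\cD)$ of dimension $M$ with the same trace in Eq.~\eqref{eq:fid}.

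(ii) Fix an optimal encoder. The fidelity is linear in the decoder, so it is maximized by an extreme channel. By Choi's theorem~\cite[Theorem 5]{Choi}, such a channel has Kraus operators $K_1,\dots,K_r$ for which the $b\times b$ matrices $K_i^*K_j$ are linearly independent. Hence $r\le b$.
\end{proof}

For the rest of the section we assume $M\le b$, unless stated otherwise. We identify $V\in\RR^{2Mb^2}$ with a tuple $(K_1,\dots,K_b)$ of complex $M\times b$ matrices, and put
\[\cD_V(X)=\sum_iK_iXK_i^*,\qquad W(V)=J(\cD_V\cN)^T.\]
We read $W(V)$ as a Hermitian operator on $A\otimes\bar A$. Its entries are quadratic polynomials in $V$. Call $V$ \emph{admissible} if $\sum_iK_i^*K_i=I_B$. In that case its coordinates lie in $[-1,1]$, and by Eq.~\eqref{eq:trace} the best fidelity with decoder $\cD_V$ is
\begin{equation}\label{eq:sdp}
f^\star(V)=\frac1{M^2}\max\bigl\{\tr[JW(V)]:\ J\succeq0,\ \tr_{\bar A}J=I_A\bigr\}.
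\end{equation}
By Lemma~\ref{lem:small}, $\F(\cN,M)$ is the maximum of $f^\star$ over admissible $V$.

Replacing Program~\eqref{eq:sdp} by its dual would give a max--min problem. Eliminating its two blocks of quantifiers multiplies their sizes in the exponent. We avoid this with the following standard property of the logarithmic barrier.

\begin{lemma}\label{lem:path}
Let $V$ be admissible and let $\mu>0$. There is a Hermitian operator $Y$ on $A$ such that $S=Y\otimes I_{\bar A}-W(V)$ satisfies
\begin{equation}\label{eq:path}
S\succ0,\qquad\mu\tr_{\bar A}(S^{-1})=I_A.
\end{equation}
For every such $Y$, we have $\tr Y-\mu Ma\le M^2f^\star(V)\le\tr Y$.
\end{lemma}
\begin{proof}
Consider $\tr Y-\mu\log\det S$ on the nonempty open set of $Y$ with $S\succ0$. If $s_1,\dots,s_{Ma}$ are the eigenvalues of $S$, this function equals
\[\frac{\tr W(V)}a+\sum_i\Bigl(\frac{s_i}a-\mu\log s_i\Bigr).\]
Each summand is bounded below and tends to infinity as $s_i\to0$ or $s_i\to\infty$. The sublevel sets are therefore compact, and a minimizer exists. The gradient $I_A-\mu\tr_{\bar A}(S^{-1})$ vanishes there.

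Now let $Y$ satisfy Eq.~\eqref{eq:path}. Every feasible $J$ in Program~\eqref{eq:sdp} has $\tr[JW(V)]=\tr Y-\tr(JS)\le\tr Y$. The matrix $J=\mu S^{-1}$ is feasible and has value $\tr Y-\mu Ma$.
\end{proof}

Treat $V$, $Y$ and $\mu$ as unknowns, keep the notation $S=Y\otimes I_{\bar A}-W(V)$, and let $\adj S$ be the adjugate of $S$. Consider the system
\begin{equation}\label{eq:system}\tag{$\Sigma_t$}
\begin{gathered}
\sum_iK_i^*K_i=I_B,\qquad\mu>0,\qquad\text{all leading principal minors of $S$ are positive},\\
\mu\tr_{\bar A}(\adj S)=(\det S)\,I_A,\qquad\tr Y-\mu Ma>M^2t.
\end{gathered}
\end{equation}

\begin{proposition}\label{pro:system}
A point $V$ extends to a solution of \eqref{eq:system} if and only if $V$ is admissible and $f^\star(V)>t$. Consequently, \eqref{eq:system} is solvable if and only if $\F(\cN,M)>t$. The system has at most $4Mb^2$ real unknowns and consists of $\bigO(Ma+b^2)$ real polynomial conditions of degree at most $2Ma$. It can be written with integer coefficients of bit length $\poly(L)$ in $(2ab)^{\bigO(Mb^2)}\poly(L)$ time.
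\end{proposition}
\begin{proof}
By Sylvester's criterion, the conditions on $S$ are equivalent to Eq.~\eqref{eq:path}. A solution therefore has $M^2f^\star(V)\ge\tr Y-\mu Ma>M^2t$. Conversely, let $V$ be admissible with $f^\star(V)>t$. Choose $\mu>0$ with $\mu Ma<M^2(f^\star(V)-t)$ and take $Y$ from Lemma~\ref{lem:path}. Then $\tr Y-\mu Ma\ge M^2f^\star(V)-\mu Ma>M^2t$.

There are $k=2Mb^2+M^2+1\le4Mb^2$ unknowns. The matrix $S$ has order $Ma$ and entries of degree at most two, which gives the bounds on the number and the degrees of the conditions. The entries of $J(\cN)$ have a common denominator of at most $L$ bits. After it is cleared, the Leibniz formula shows that every minor of $S$ has coefficients of bit length $\poly(L)$. These coefficients can be found by interpolation on the grid $\{0,\dots,2Ma\}^k$ within the stated time.
\end{proof}

The next lemma turns an approximate description of a decoder into a valid code.

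\begin{lemma}\label{lem:round}
Let $\eta=\epsilon/(80b^3)$. There is a polynomial-time procedure that takes $\cN$, $1/\epsilon$ in binary, and $\tilde V\in\QQ^{2Mb^2}$, and either rejects or outputs a rational code. If $\tilde V$ is within $\eta$ of an admissible $V$ in every coordinate, it outputs a code of fidelity at least $f^\star(V)-\epsilon/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Let $\cN$ have a rational Choi matrix of bit length $L$, let $M\ge1$ be arbitrary, and put $M_0=\min\{M,b\}$. Then $\F(\cN,M)$ can be computed exactly in $(2ab)^{\bigO(M_0b^2)}\poly(L,M)$ time. A rational code of fidelity at least $\F(\cN,M)-\epsilon$ can be computed in $(2b\min\{a,1/\epsilon\})^{\bigO(M_0b^2)}\poly(L,M,\log(1/\epsilon))$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:small}(i) we may assume $M\le b$. Write $\F=\F(\cN,M)$.

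Propositions~\ref{pro:qe} and~\ref{pro:system} give a quantifier-free formula defining the interval $(-\infty,\F)$ in $(2ab)^{\bigO(Mb^2)}\poly(L)$ time. Its truth value is constant between consecutive real roots of the nonzero polynomials occurring in it. So $\F$ is one of these roots. We isolate the roots and evaluate the formula at a rational point of each complementary interval, which identifies $\F$. This takes time polynomial in the size of the formula~\cite[Chapter 10]{BPR}.

To find a code, we first use bisection on $[0,1]$ to obtain a rational $t$ with $\F-\epsilon/4\le t<\F$. Next, start with the box $[-1,1]^{2Mb^2}$. Repeatedly halve a longest side, keeping a closed half in which \eqref{eq:system} still has a solution $V$. After $\bigO(Mb^2\log(2b/\epsilon))$ steps, every side has length at most $\eta$. Each step is a call to Proposition~\ref{pro:qe} with $4Mb^2$ additional linear inequalities. The centre of the final box is within $\eta$ of an admissible $V$ with $f^\star(V)>t$, so Lemma~\ref{lem:round} gives a code of fidelity at least $\F-\epsilon$. The total time is $(2ab)^{\bigO(Mb^2)}\poly(L,\log(1/\epsilon))$.

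If $1/\epsilon<a$, we instead apply Lemma~\ref{lem:round} to every point of the grid of spacing $\eta$ in $[-1,1]^{2Mb^2}$, and keep the best code. The grid has $(2b/\epsilon)^{\bigO(Mb^2)}$ points, and one of them is within $\eta$ of an optimal $V$.
\end{proof}

\begin{remark}
The argument is not symmetric in the two parties. The SDP for the encoder has $M^2$ equality constraints, whereas the SDP for the decoder has $b^2$. Theorem~\ref{thm:np} shows that, unless $\mathrm P=\mathrm{NP}$, no other method restores the symmetry.
\end{remark}

\section{Lower bounds for computing channel fidelity}\label{sec:lower}

\subsection{Simulating bilinear problems by channels}
Let $M\ge2$, let $P$ and $B'$ be Hilbert spaces, and let $G$ be a Hermitian operator on $P\otimes B'\otimes\CC^M$. Define
\[\beta(G)=\max_{\sigma,\cD'}\tr\bigl[G\,(\sigma\otimes J(\cD'))\bigr],\]
where $\sigma$ ranges over states on $P$ and $\cD'$ over channels from $B'$ to $\CC^M$.

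We will use this quantity as follows. Let $H(\cD')=H_0+\sum_l\tr[R_lJ(\cD')]H_l$ be an affine function of $J(\cD')$, where the $R_l$ are Hermitian and the $H_l$ are Hermitian operators on $P$. Since $\tr J(\cD')=d_{B'}$, the operator $G=H_0\otimes I/d_{B'}+\sum_lH_l\otimes R_l$ satisfies
\begin{equation}\label{eq:pencil}
\beta(G)=\max_{\cD'}\lambda_{\max}(H(\cD')).
\end{equation}

\begin{lemma}\label{lem:simulate}
Let $G$ be rational, and let $\Gamma\ge\|G\|$ and $1/\xi$ be positive integers written in binary. One can compute in polynomial time a rational channel $\cN$ with $a=Md_P$ and $b=M+d_{B'}$ that has the following property. An estimate of $\F(\cN,M)$ within
\[\epsilon=\Bigl(\frac{\xi}{12M^3b^2\Gamma}\Bigr)^2\]
gives, in polynomial time, an estimate of $\beta(G)$ within $\xi$.
\end{lemma}
\begin{proof}
\emph{The channel.} Let $\bar A=P\otimes\CC^M$ and $B=B_0\oplus B'$, where $B_0=\CC^M$. Put $G_1=\tr_{B'}G$ and $G_2=\tr_{\CC^M}G_1$. Let $\Omega=M\Phi$ on $B_0\otimes\CC^M$, and define an operator on $P\otimes B_0\otimes\CC^M$ by
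\[G_0=-\frac1M\,G_1\otimes I_{B_0}+\frac1{M(M^2-1)}\,G_2\otimes\Bigl(\Omega-\frac IM\Bigr).\]
We have $\tr_{B_0}(\Omega-I/M)=0$ and $\tr[\Omega(\Omega-I/M)]=M^2-1$. Hence
\begin{equation}\label{eq:G0}
\tr_{B_0}G_0=-G_1,\qquad\tr[G_0(\sigma\otimes\Omega)]=0\quad\text{for every }\sigma.
\end{equation}
Also $\|G_0\|\le d_{B'}\Gamma\bigl(\frac1M+\frac M{M^2-1}\bigr)\le2b\Gamma$. So $\tilde G=G_0\oplus G$ is an operator on $\bar A\otimes B$ with $\tr_B\tilde G=0$ and $\|\tilde G\|\le2b\Gamma$. With $\eta=1/(2b^2\Gamma)$, the matrix $I/b+\eta\tilde G^T$ is the Choi matrix of a channel $\cT_{\bar A\to B}$. Let $\cN_0$ be the channel that traces out $P$ and places the remaining system in $B_0$. Set
\[\cN=(1-\delta)\cN_0+\delta\cT,\qquad\delta=\frac{\eta\xi}{18M^4},\qquad\varphi=\frac{1+\eta\beta(G)}{M^2}.\]
We will show that
\begin{equation}\label{eq:perturb}
0\le\F(\cN,M)-(1-\delta+\delta\varphi)\le9M^2\delta^2=\epsilon.
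\end{equation}
An estimate of $\F(\cN,M)$ within $\epsilon$ then determines $\beta(G)$ within $2\epsilon M^2/(\delta\eta)=\xi$.

\emph{The lower bound.} The outputs of $\cN_0$ and $\cT$ are block diagonal. We may therefore assume that the decoder has Choi matrix $J(\cD_0)\oplus J(\cD')$, where $\cD_0$ and $\cD'$ are arbitrary channels from $B_0$ and $B'$ to $\CC^M$. Call a code \emph{ideal} if $\cD_0=\cI$ and $\cE(X)=\sigma\otimes X$ for a state $\sigma$. An ideal code has $f_{\cN_0}=1$. By Eqs.~\eqref{eq:trace} and~\eqref{eq:G0}, it also has
\[M^2f_\cT=\tr\bigl[J(\cT)^T(\sigma\otimes J(\cD))\bigr]=1+\eta\tr\bigl[G(\sigma\otimes J(\cD'))\bigr].\]
So the maximum of $f_\cT$ over ideal codes is $\varphi$, which proves the first inequality in Eq.~\eqref{eq:perturb}.

\emph{The upper bound.} Take any code and write $f_{\cN_0}(\cE,\cD)=1-\theta$. The operators $\rho=\tr_PJ(\cE)/M$ and $\omega=J(\cD_0)^T/M$ are states on $A\otimes B_0$, and $\tr(\rho\omega)=1-\theta$ by Eq.~\eqref{eq:trace}. Thus $\rho\succeq(1-\theta)\ketbra\psi\psi$ for some unit vector $\psi$. The marginal of $\rho$ on $A$ is $I/M$, so the Schmidt coefficients $s_i$ of $\psi$ satisfy $(1-\theta)s_i^2\le1/M$. Let $u$ be a maximally entangled vector with the same Schmidt bases. Then
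\[\langle u,\psi\rangle=\frac{\sum_is_i}{\sqrt M}\ge\frac1{\sqrt M\max_is_i}\ge\sqrt{1-\theta},\]
and hence $\bra u\rho\ket u\ge1-2\theta$. Applying a unitary before the encoder and its inverse after the decoder changes neither $f_{\cN_0}$ nor $f_\cT$. We may thus assume $\ketbra uu=\Phi$.

The gentle measurement lemma, applied to the projector $\Phi\otimes I_P$, gives a state $\sigma$ with
\[\|J(\cE)/M-\Phi\otimes\sigma\|_1\le2\sqrt{2\theta}.\]
(For $\theta\ge1/2$, any $\sigma$ will do.) In particular, $\|\rho-\Phi\|_1\le2\sqrt{2\theta}$. Moreover $\|\rho-\omega\|_2^2\le2-2\tr(\rho\omega)=2\theta$, so $\|\omega-\Phi\|_1\le(M+2)\sqrt{2\theta}$. By Lemma~\ref{lem:lip}, passing to the ideal code with this $\sigma$ and the same $\cD'$ changes $f_\cT$ by at most $(M+4)\sqrt{2\theta}\le3M\sqrt{2\theta}$. Since $\delta\le1/2$, we obtain
\[f_\cN(\cE,\cD)\le1-\delta+\delta\varphi+3M\delta\sqrt{2\theta}-\frac\theta2\le1-\delta+\delta\varphi+9M^2\delta^2.\qedhere\]
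\end{proof}

\subsection{The exponent for fixed output dimension}
Let $h\ge1$ and $d_{B'}\ge3h$. Name $3h$ of the standard basis vectors of $B'$ as $\ket i$ for $1\le i\le2h$ and $\ket{\bar j}$ for $1\le j\le h$. For a channel $\cD$ from $B'$ to $\CC^M$, define a real matrix $x(\cD)$ with $2(M-1)h$ rows and $h$ columns by
\[x(\cD)_{(m,i),j}=\re\,\bra m\cD(\ketbra{\bar j}i)\ket0,\qquad1\le m\le M-1.\]
Put $k=(M-1)h^2$. We regard $x(\cD)$ as a vector in $\RR^{2k}$ whose first $k$ coordinates are the entries with $i\le h$. The next lemma shows that these $k$ coordinates can be chosen independently while $x(\cD)$ has the largest possible norm.

\begin{lemma}\label{lem:coords}
Every channel $\cD$ satisfies $\|x(\cD)\|^2\le h$. For every $v\in[0,1/k]^k$, there is a channel $\cD$ such that $\|x(\cD)\|^2=h$ and the first $k$ coordinates of $x(\cD)$ equal $v$.
\end{lemma}
\begin{proof}
Let $V$ be a Stinespring isometry of $\cD$. By Eq.~\eqref{eq:gram}, the entries of $x(\cD)$ are $\re\bra iV_0^*V_m\ket{\bar j}$. Since $\|V_0\|\le1$, the squared norm of column $j$ is at most $\sum_m\|V_m\ket{\bar j}\|^2\le1$.

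For the second claim, arrange $v$ as an $(M-1)h\times h$ matrix $W$, so that $\|W\|\le\|W\|_2\le1$. Form a matrix $X$ by putting $W$ in the rows $(m,i)$ with $i\le h$, putting $(I-W^TW)^{1/2}$ in the rows $(1,i)$ with $i>h$, and putting zeros elsewhere. Then $X^TX=I$. The assignments
\[\ket i\mapsto\ket0\ket i,\qquad\ket{\bar j}\mapsto\sum_{m\ge1,\,i}X_{(m,i),j}\ket m\ket i\]
have orthonormal images. They extend to an isometry $B'\to\CC^M\otimes E$ for a large enough $E$, and the resulting channel has $x(\cD)=X$.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH. There is an absolute constant $c>0$ such that, for any fixed $M\ge2$ and $b\ge M+3$ with $cM(b-M)^2\ge1$, no algorithm approximates $\F(\cN,M)$ within $\epsilon$ for all rational channels of output dimension $b$ in time $\bigO\bigl((L/\epsilon)^{cM(b-M)^2}\bigr)$.
\end{theorem}
\begin{proof}
Let $d_{B'}=b-M$ and $h=\lfloor(b-M)/3\rfloor$. Then $h\ge(b-M)/5$, so $k\ge M(b-M)^2/50$.

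\emph{Counting satisfied clauses.} Take a 3-CNF formula with $N$ variables and $q$ clauses, where $1\le q\le8N^3$. After adding dummy variables, split the variables into $k$ groups of size $\lceil N/k\rceil$. Put $Q=2^{\lceil N/k\rceil}$ and $\Delta=1/(kQ)$. Label the $Q$ assignments of each group by the numbers $0,\Delta,\dots,(Q-1)\Delta$.

A \emph{pattern} $e$ consists of a clause, the set $T_e$ of the at most three groups that it meets, and labels $(v_{e,l})_{l\in T_e}$ of assignments that together satisfy the clause. Let $t\le qQ^3$ be the number of patterns, and put $\gamma=\Delta^2/(16t)$. For $x\in\RR^{2k}$ with $\|x\|^2\le h$, define
\[p_e(x)=\gamma+h-\|x\|^2+\sum_{l\in T_e}(x_l-v_{e,l})^2,\qquad g(x)=\sum_e\frac\gamma{p_e(x)}.\]
Then $p_e(x)\ge\gamma$ and $g(x)\le t$.

If the formula is satisfiable, apply Lemma~\ref{lem:coords} to the labels of a satisfying assignment. Each clause then has a pattern with $p_e(x(\cD))=\gamma$, so $g(x(\cD))\ge q$.

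Suppose that the formula is unsatisfiable. Given $x$, round each of its first $k$ coordinates to a nearest label. At most $q-1$ patterns agree with the resulting assignment, and each contributes at most $1$ to $g(x)$. Every other pattern has $p_e(x)\ge\Delta^2/4$. Hence $g(x)\le q-1+4\gamma t/\Delta^2=q-3/4$.

\emph{Approximating $g$ by an eigenvalue.} Let $y_e$ be the vector of the coordinates of $x$ outside $T_e$. The squares of the coordinates in $T_e$ cancel in $p_e$. Thus $p_e(x)=\ell_e(x)-\|y_e\|^2$ for the affine function
\[\ell_e(x)=\gamma+h+\sum_{l\in T_e}(v_{e,l}^2-2v_{e,l}x_l).\]
By the Schur complement formula, the first matrix below is positive definite and has the second as its inverse:
\[S_e(x)=\begin{pmatrix}\ell_e(x)&y_e^T\\y_e&I\end{pmatrix},\qquad
S_e(x)^{-1}=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\frac1{p_e(x)}\begin{pmatrix}1\\-y_e\end{pmatrix}\begin{pmatrix}1\\-y_e\end{pmatrix}^{T}.\]
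In particular, $S_e(x)\succeq\kappa I$ for $\kappa=\gamma/(h+2)$. Let $S(x)=\bigoplus_eS_e(x)$. Let $u$ have entry $1$ in the first position of each block and $0$ elsewhere, so that $u^TS(x)^{-1}u=g(x)/\gamma$. Put $\zeta=\gamma\kappa/(2t)$ and
\[H(x)=\begin{pmatrix}0&\zeta u^T\\\zeta u&-S(x)\end{pmatrix},\qquad\lambda=\lambda_{\max}(H(x))\ge0.\]
The matrix $\lambda I-H(x)$ is singular and its lower right block is positive definite. Its Schur complement therefore vanishes, which means $\lambda=\zeta^2u^T(S+\lambda I)^{-1}u$. Since $S\preceq S+\lambda I\preceq(1+\lambda/\kappa)S$, we get
\[\Bigl(1-\frac\lambda\kappa\Bigr)g(x)\le\frac{\gamma\lambda}{\zeta^2}\le g(x).\]
The second inequality gives $\lambda\le\zeta^2t/\gamma$, and therefore
\[0\le g(x)-\frac{\gamma\lambda}{\zeta^2}\le\frac{\zeta^2t^2}{\gamma\kappa}\le\frac14.\]

\emph{The reduction.} The matrix $H(x(\cD))$ is affine in $J(\cD)$ with rational coefficients. Let $G$ be the corresponding operator in Eq.~\eqref{eq:pencil}. Then $\gamma\beta(G)/\zeta^2$ is at least $q-1/4$ for a satisfiable formula and at most $q-3/4$ otherwise. Apply Lemma~\ref{lem:simulate} with $\xi=\zeta^2/(8\gamma)$, and with $\Gamma$ equal to the sum of the absolute values of the entries of $G$, rounded up. This gives a channel of output dimension $b$ whose fidelity, known within $\epsilon$, decides satisfiability.

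The order of $G$, the numerators and denominators of its entries, and $1/\xi$ are all at most $(NQb)^{\bigO(1)}$. So there is an absolute constant $C$ such that both $L/\epsilon$ and the time of the reduction are at most $(NQb)^C$. Put $c=c_0/(100C)$. By hypothesis, $1\le cM(b-M)^2\le50ck$. For fixed $M$ and $b$, an algorithm as in the statement would decide satisfiability in time
\[\bigO\bigl((NQb)^{50cCk}\bigr)=\bigO\bigl(N^{c_0k/2}\,2^{c_0N/2}\bigr)=\bigO(2^{c_0N}),\]
contrary to ETH.
\end{proof}

\begin{remark}
In particular, under ETH there is no approximation algorithm with running time $\psi(d_B)\,\poly(L,1/\epsilon)$ for any function $\psi$, even for $M=2$.
\end{remark}

\subsection{Hardness for fixed input dimension}
We now let the decoder be large. We write $\mathbf 1$ for the all-ones vector.

\begin{lemma}\label{lem:polytope}
Fix $M\ge2$. Let $C\in\QQ^{m\times r}$ be such that $\Pi=\{y\in\RR^r:Cy\le\mathbf1\}$ lies in $[-1,1]^r$, and let $\delta\in(0,1)$ be rational. One can compute in polynomial time a space $B'$, a positive integer $K$, and rational affine functions $y(\cD)\in\RR^r$ and $\theta(\cD)\in\RR$ of the Choi matrix of a channel $\cD$ from $B'$ to $\CC^M$, such that:
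\begin{enumerate}
\item[(i)] every $\cD$ satisfies $\theta(\cD)\ge0$ and $y(\cD)\in\bigl(1+K\sqrt{\theta(\cD)}\bigr)\Pi$;
\item[(ii)] every point of $(1-\delta)\Pi$ equals $y(\cD)$ for some $\cD$ with $\theta(\cD)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe $\Pi$ through a positive semidefinite matrix whose variable entries form a matching. We then realize this matrix as a Gram matrix in the environment of the decoder.

\emph{The matrix.} Let $R=r+\binom m2$, and associate the indices $r+1,\dots,R$ with the pairs $l<l'$ of rows of $C$. Define an $m\times2R$ matrix $U$ as follows. For $i\le r$, column $i$ is $-1/2$ times column $i$ of $C$, and column $i+R$ is $\mathbf1$. If $i$ is associated with $(l,l')$, then columns $i$ and $i+R$ are the standard basis vectors numbered $l$ and $l'$.

For $z\in\RR^R$, let $Z(z)$ be the $2R\times2R$ matrix with $z_i$ in positions $(i,i+R)$ and $(i+R,i)$, and zeros elsewhere. With $y=(z_1,\dots,z_r)$ and with $i$ associated with $(l,l')$, we have
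\begin{equation}\label{eq:UZU}
(UZ(z)U^T)_{ll}=-(Cy)_l,\qquad(UZ(z)U^T)_{ll'}=z_i-\frac{(Cy)_l+(Cy)_{l'}}2.
\end{equation}
Let $\nu\ge1$ be the sum of the absolute values of all entries of $U$ and $C$. Put
\[\tau=\frac\delta{3\nu^2},\qquad\tilde U=\begin{pmatrix}U\\\tau I\end{pmatrix},\qquad\Xi_0=(\tilde U^T\tilde U)^{-1}.\]
Since $\tilde U\Xi_0\tilde U^T$ is a projector, $U\Xi_0U^T\preceq I$. The columns $p_1,\dots,p_{2R}$ of $\tilde U\Xi_0$ are rational. They have Gram matrix $\Xi_0$ and norm at most $1/\tau$.

\emph{The functions.} For $i\le R$, let $t_i=i/(R+1)$ and $\alpha_i=(1-t_i^2,2t_i)/(1+t_i^2)$. Let $\alpha_{i+R}$ be $\alpha_i$ rotated by a right angle. These are rational unit vectors in $\CC^2\subseteq\CC^M$. The first $R$ of them have distinct angles in $(0,\pi/2)$, so $\langle\alpha_i,\alpha_j\rangle=0$ exactly when $|i-j|=R$. Let $\chi$ be the smallest nonzero value of $|\langle\alpha_i,\alpha_j\rangle|$, and put $K=\lceil2\nu^2/(\tau\chi)\rceil$.

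Let $B'=\CC^2\otimes\CC^{m+2R}$ and $w_i=\alpha_i\otimes p_i$. Given $\cD$ with Stinespring isometry $V$, put $e_i=V_{\alpha_i}w_i$ and $\Xi_{ij}=\re\langle e_i,e_j\rangle$. The matrix $\Xi$ is positive semidefinite, and it is a rational linear function of $J(\cD)$ by Eq.~\eqref{eq:gram}. Define
\[z_i=(\Xi-\Xi_0)_{i,i+R},\qquad y(\cD)=(z_1,\dots,z_r),\qquad\theta(\cD)=\tr(\Xi_0-\Xi).\]
The vector $\alpha_i\otimes e_i$ is an orthogonal projection of $Vw_i$. Hence
\[\theta(\cD)=\sum_i\|Vw_i-\alpha_i\otimes e_i\|^2\ge0.\]

\emph{Proof of (i).} The vectors $Vw_i$ and $\alpha_i\otimes e_i$ have norm at most $1/\tau$ and are within $\sqrt\theta$ of each other. Since $V$ is an isometry,
\[|\langle\alpha_i,\alpha_j\rangle|\cdot\bigl|\langle e_i,e_j\rangle-(\Xi_0)_{ij}\bigr|
=\bigl|\langle\alpha_i\otimes e_i,\alpha_j\otimes e_j\rangle-\langle Vw_i,Vw_j\rangle\bigr|\le\frac{2\sqrt\theta}\tau.\]
The entries of $\Xi-\Xi_0-Z(z)$ vanish for $|i-j|=R$, and the others are therefore at most $2\sqrt\theta/(\tau\chi)$ in absolute value. By Eq.~\eqref{eq:UZU}, for every $l$,
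\[0\le(U\Xi U^T)_{ll}\le1-(Cy(\cD))_l+K\sqrt\theta.\]

\emph{Proof of (ii).} Given $y\in(1-\delta)\Pi$, extend it to $z\in\RR^R$ so that the off-diagonal entries in Eq.~\eqref{eq:UZU} vanish. Write $Z=Z(z)$. Then $\|Z\|\le\nu$ and $I+UZU^T=\diag(\mathbf1-Cy)\succeq\delta I$. The matrix $I+\tilde UZ\tilde U^T$ differs from $(I+UZU^T)\oplus I$ by at most $\nu(2\tau\nu+\tau^2)\le\delta$ in norm, so it is positive semidefinite. Multiplying it by $\Xi_0\tilde U^T$ on the left and by $\tilde U\Xi_0$ on the right gives $\Xi_0+Z\succeq0$.

Choose vectors $e_i$ with Gram matrix $\Xi_0+Z$. The assignment $w_i\mapsto\alpha_i\otimes e_i$ preserves inner products, because $Z_{ij}\ne0$ only if $\alpha_i\perp\alpha_j$. It extends to an isometry $B'\to\CC^M\otimes E$ for a large enough $E$. The resulting channel has $\Xi=\Xi_0+Z$, so $y(\cD)=y$ and $\theta(\cD)=0$.
\end{proof}

\begin{theorem}\label{thm:np}
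Fix $M\ge2$. Given a rational channel $\cN$ of input dimension $2M$, and $1/\epsilon$ in binary, it is NP-hard to approximate $\F(\cN,M)$ within $\epsilon$.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $N$ variables. For $(x,v)\in\RR^N\times\RR^N$, define the linear functions
\[s_j=\sum_{i>j}9^{j-i}x_i\quad(0\le j\le N),\qquad s=s_0,\qquad w=\sum_{j=1}^N81^{-j}(x_j+2v_j).\]
Let $\Pi_0$ be the set of $(x,v)\in[0,1]^{2N}$ that satisfy two families of inequalities. First, $v_j\ge s_j+(x_j-1)/8$ for $1\le j\le N$. Second, in each clause the values of the three literals sum to at least $1$, where a literal has value $x_j$ or $1-x_j$.

On $\Pi_0$ we have $0\le s_j\le1/8$, and so
\[x_js_j-v_j\le\min\bigl\{x_js_j,\ (1-x_j)(\tfrac18-s_j)\bigr\}\le\frac{x_j(1-x_j)}4.\]
From $s_{j-1}=(x_j+s_j)/9$ and $s_N=0$ we get $s^2=\sum_j81^{-j}(x_j^2+2x_js_j)$. It follows that
\begin{equation}\label{eq:gap}
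w-s^2\ge\frac12\sum_{j=1}^N81^{-j}x_j(1-x_j)\ge0\qquad\text{on }\Pi_0.
\end{equation}
A satisfying assignment $x$, with $v_j=x_js_j$, gives a point of $\Pi_0$ with $w=s^2$. If a point of $\Pi_0$ has no $x_j$ in $[1/3,2/3]$, then every clause has a literal of value above $2/3$, and rounding $x$ satisfies the formula. For an unsatisfiable formula, Eq.~\eqref{eq:gap} therefore gives $w-s^2\ge\gamma$ throughout $\Pi_0$, where $\gamma=81^{-N}/9$.

Define $\Psi=\sqrt{4s^2+(1-w)^2}-(1+w)$. On $\Pi_0$ we have $0\le w\le3/80$ and
\[\Psi=-\frac{4(w-s^2)}{\sqrt{4s^2+(1-w)^2}+1+w},\]
with a denominator between $1$ and $4$. So $\Psi^\star=\max_{\Pi_0}\Psi$ equals $0$ for a satisfiable formula and is at most $-\gamma$ otherwise. In the maximum norm, $s$ and $w$ have Lipschitz constants at most $1/8$ and $3/80$, so $\Psi$ is $1$-Lipschitz on $\RR^{2N}$.

All inequalities defining $\Pi_0$ are strict at $(1/2,\dots,1/2)$. Move the origin to this point and divide each inequality by its slack there. This turns $\Pi_0$ into a polytope $\Pi$ as in Lemma~\ref{lem:polytope}, and $s,w$ into affine functions. Apply that lemma with $\delta=\gamma/4$. Evaluating $s$ and $w$ at $y(\cD)$, put
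\[H(\cD)=\begin{pmatrix}1-w&2s\\2s&w-1\end{pmatrix}-\Bigl(1+w+\frac{K^2}\gamma\theta(\cD)\Bigr)I.\]
This matrix is affine in $J(\cD)$, and its largest eigenvalue is $\Psi(y(\cD))-K^2\theta(\cD)/\gamma$. Let $G$ be the corresponding operator in Eq.~\eqref{eq:pencil}, so that $d_P=2$. The two parts of Lemma~\ref{lem:polytope} and the Lipschitz bound give
\[\Psi^\star-\frac\gamma4\le\beta(G)\le\Psi^\star+\max_{\theta\ge0}\Bigl(K\sqrt\theta-\frac{K^2\theta}\gamma\Bigr)=\Psi^\star+\frac\gamma4.\]
Hence an estimate of $\beta(G)$ within $\xi=\gamma/8$ decides satisfiability. The matrix $G$ has polynomial order and entries of polynomial bit length. Lemma~\ref{lem:simulate} now produces, in polynomial time, a channel of input dimension $2M$ and an accuracy $\epsilon$ with $\log(1/\epsilon)\le\poly(N)$, such that estimating $\F(\cN,M)$ within $\epsilon$ decides satisfiability.
\end{proof}

\appendix
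\section{Proof of Lemma~\ref{lem:round}}\label{app}
Put $r=5b^2\eta$, $\tilde J=J(\cD_{\tilde V})\succeq0$ and $Q=\tr_{\bar B}\tilde J$. The procedure forms the rational matrix
\[J'=\frac{\tilde J}{1+r}+\Bigl(I_B-\frac Q{1+r}\Bigr)\otimes\ketbra00,\]
which satisfies $\tr_{\bar B}J'=I_B$. It rejects unless $J'\succeq0$. Otherwise $J'$ is the Choi matrix of a decoder $\cD'$.

The procedure then maximizes the linear function $f_\cN(\cdot,\cD')$ over Choi matrices of encoders. Within its affine hull, the feasible set contains the Frobenius ball of radius $1/a$ about $I/a$, and lies in the concentric ball of radius $2M$. It has a polynomial-time separation oracle. Under these conditions, the ellipsoid method~\cite{GLS} returns a feasible rational point with value within $\epsilon/4$ of the optimum, in time polynomial in the input length and $\log(1/\epsilon)$. The procedure outputs this encoder together with $\cD'$.

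Suppose that $\tilde V$ is within $\eta$ of an admissible $V$ in every coordinate. Let $X$ and $\tilde X$ be the matrices whose columns are the vectorized Kraus operators of $\cD_V$ and $\cD_{\tilde V}$. Then $J(\cD_V)=XX^*$, $\tilde J=\tilde X\tilde X^*$ and $\|X\|_2=\sqrt b$. Since $M\le b$, we also have $\|\tilde X-X\|_2\le\sqrt2\,b^{3/2}\eta\le\sqrt b$. Hence
\[\|\tilde J-J(\cD_V)\|_1\le\bigl(\|X\|_2+\|\tilde X\|_2\bigr)\|\tilde X-X\|_2\le3\sqrt2\,b^2\eta\le r.\]
It follows that $(1-r)I\preceq Q\preceq(1+r)I$. Thus $J'\succeq0$, and
\[\|J'-J(\cD_V)\|_1\le r+\frac{r\tr Q}{1+r}+\tr\Bigl(I-\frac Q{1+r}\Bigr)\le r+br+2br\le\frac\epsilon4.\]
By Lemma~\ref{lem:lip}, the best encoder for $\cD'$ achieves fidelity at least $f^\star(V)-\epsilon/4$. The output therefore has fidelity at least $f^\star(V)-\epsilon/2$. \qed

\end{document}
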